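# Sparsity patterns for which $S$-$SDDS$-$B$ matrices are $P$-matrices, and error bounds for their linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The definitions of $S$-$SDDS$ and $S$-$SDDS$-$B$ matrices impose the $S$-$SDD$ inequalities only on pairs of indices joined by a nonzero entry. Contrary to published statements, such matrices can be singular. We prove that a sparsity pattern guarantees nonsingularity and the $P$-property if and only if, for every directed cycle, the vertices at which the cycle leaves $S$ or its complement have a perfect matching by tested pairs. Deciding this is coNP-complete, even for symmetric patterns. We also determine the patterns on which the published norm and error bounds hold; on every other pattern they fail by arbitrarily large factors. Under a cycle condition we give a new error bound for the linear complementarity problem. Its version for $Z$-matrices is the best possible in terms of the pattern and the partial row sums. Finally, real symmetric $S$-$SDDS$-$B$ matrices are always positive definite.

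**Keywords:** error bound; linear complementarity problem; $S$-$SDDS$-$B$ matrices; $P$-matrix; perfect matching

**Mathematics Subject Classification:** 15A60, 05C50, 68Q17, 90C33

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $x$ with
$$x\ge0,\qquad Ax+q\ge0,\qquad x^T(Ax+q)=0 .$$
It has exactly one solution $x^*$ for each $q$ precisely when $A$ is a $P$-matrix, that is, when all principal minors of $A$ are positive. For such a matrix, Chen and Xiang [1] proved that
$$\|x-x^*\|_\infty\le\kappa(A)\,\|\min\{x,Ax+q\}\|_\infty,\qquad \kappa(A)=\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty ,$$
where $D=\operatorname{diag}(d_i)$. We put $\kappa(A)=\infty$ if $A$ is not a $P$-matrix.

Computable bounds for $\kappa(A)$ are known for many classes, among them $B$-matrices [2], and $S$-$SDD$ and $SB$-matrices [3, 4]. The $S$-$SDD$ condition [5] consists of one inequality for each pair $(i,j)\in S\times\bar S$, and it also gives bounds for the inverse [6]. In the related Ostrowski–Brauer theorem, it is enough to test pairs joined by a nonzero entry when the matrix is irreducible [7]. Kolotilina [8] made the analogous restriction in the $S$-$SDD$ condition and obtained the $S$-$SDDS$ matrices. Liu, Han and Wang [9] built the $S$-$SDDS$-$B$ matrices on this class, stated that they are $P$-matrices, and gave a bound for $\kappa(A)$. Other sparse classes are studied by Gao and Li [10].

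In this paper we ask which pairs can really be left untested. The answer depends on the pattern. With $S=\{1,2\}$, the matrix
$$A=\begin{pmatrix}1&0&-2&0\\-1&2&0&0\\0&0&2&-1\\0&-2&0&1\end{pmatrix}\tag{1.1}$$
is both $S$-$SDDS$ and $S$-$SDDS$-$B$, but its column sums are zero. So Lemmas 2.1, 2.2 and 3.1 and Theorem 3.1 of [9] are false as stated. The first two are attributed there to [8], and we refer to them only in the form given in [9].

Our results are the following.

- For any pattern and any set of tested pairs, a matching condition on cycles is necessary and sufficient for the test to guarantee nonsingularity and the $P$-property (Theorem 3.2).
- For the $S$-$SDDS$ test, this condition always holds if one of the two diagonal blocks is diagonal. It is coNP-complete to check as soon as each block has one symmetric pair of off-diagonal entries (Corollary 3.1 and Theorem 3.3).
- The published bounds hold on an explicit family of patterns, and no constant multiple of them holds on any other (Theorem 3.4).
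- Under a cycle condition, a linear program gives an error bound whose $Z$-matrix version is optimal for the given pattern and partial row sums (Theorem 3.1).
- For real symmetric matrices the $P$-property holds on every pattern (Theorem 3.5).

Our cycle condition is modelled on Brualdi's theorem [11], whose sharpness and algorithmic aspects were treated by Boros, Brualdi, Crama and Hoffman [12]. Here the product runs only over the vertices at which a cycle changes sides.

Section 2 fixes the notation, Section 3 contains the results, and Section 4 gives examples.

## 2. Preliminaries

All matrices are real, $n\ge2$, and $e=(1,\dots,1)^T$. Let $S$ be a nonempty proper subset of $\{1,\dots,n\}$ with complement $\bar S$. We call $S$ and $\bar S$ the two *sides*.

A *pattern* is a pair $(G,S)$, where $G$ is a loopless digraph on $\{1,\dots,n\}$. An arc is *inner* if its ends lie on the same side, and *crossing* otherwise. The digraph of $A=(a_{ij})$ has the arcs $(i,j)$ with $i\ne j$ and $a_{ij}\ne0$. We write
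$$\delta_i=|a_{ii}|-\sum_{j:\,(i,j)\text{ inner}}|a_{ij}|,\qquad c_i=\sum_{j:\,(i,j)\text{ crossing}}|a_{ij}|,$$
and $\rho_i=c_i/\delta_i$ when $\delta_i>0$.

**Definition 2.1.** *Let $E\subseteq S\times\bar S$, viewed as a bipartite graph. A matrix passes the $E$-test if $\delta_i>0$ for all $i$ and $\delta_i\delta_j>c_ic_j$ for all $(i,j)\in E$. It is $S$-$SDD$ [5] if it passes with $E=S\times\bar S$. It is $S$-$SDDS$ [9, Definition 2.1] if it passes with*
$$E=E_G:=\{(i,j)\in S\times\bar S:\ (i,j)\text{ or }(j,i)\text{ is an arc of }G\},$$
*where $G$ is its digraph.*

Put $r_i=\max\{0,a_{ij}:j\ne i\}$ and $B^+=A-re^T$. Then $B^+$ is a $Z$-matrix, that is, its off-diagonal entries are nonpositive. If $A$ is a $Z$-matrix, then $B^+=A$.

**Definition 2.2.** [9] *$A$ is an $S$-$SDDS$-$B$ matrix if $B^+$ is $S$-$SDDS$ and has positive diagonal entries. In that case the pattern and the numbers $\delta_i,c_i$ are taken from $B^+$.*

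For $\theta\in\{0,1\}$ put $p_i=\max\{\theta,1/\delta_i\}$. If $F$ is a set of ordered pairs with $\rho_i\rho_j<1$ on $F$, put
$$g_{ij}=\frac{p_i+\rho_ip_j}{1-\rho_i\rho_j},\qquad \mu_\theta(F)=\max\Big\{\max_i p_i,\ \max_{(i,j)\in F}g_{ij}\Big\}.$$
We write $\mu_\theta$ when $F$ is the set of crossing arcs. Since $g_{ij}\ge p_i$, the bounds asserted in [9, Lemma 2.2 and Theorem 3.1] read
$$\|A^{-1}\|_\infty\le\mu_0\quad\text{for }S\text{-}SDDS\text{ matrices},\tag{2.1}$$
$$\kappa(A)\le(n-1)\mu_1\quad\text{for }S\text{-}SDDS\text{-}B\text{ matrices}.\tag{2.2}$$

Cycles are directed and have no repeated vertices. An *exit* of a cycle $\gamma$ is the tail of a crossing arc of $\gamma$. The exits form a set $X(\gamma)$ and lie alternately in $S$ and $\bar S$. We put $\rho(\gamma)=\prod_{i\in X(\gamma)}\rho_i$.

**Definition 2.3.** *A pattern is matchable if, for every cycle $\gamma$, the subgraph of $E_G$ induced by $X(\gamma)$ has a perfect matching (the empty graph has one). It is closed if $(i,j)$ is an arc whenever $(i,k)$ is a crossing arc and $(k,j)$ is an inner arc.*

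*Data* for a pattern are vectors $\delta>0$ and $c\ge0$ such that $c_i>0$ exactly when $i$ is the tail of a crossing arc. Let $\mathcal Z(\delta,c)$ be the set of $Z$-matrices with positive diagonal that have this pattern and these data. A member $B$ is specified by positive arc weights $\omega_{ij}=-b_{ij}$, subject only to the condition that the crossing weights in row $i$ sum to $c_i$. It satisfies
$$(Bx)_i=\delta_ix_i+\sum_{j:\,(i,j)\text{ inner}}\omega_{ij}(x_i-x_j)-\sum_{j:\,(i,j)\text{ crossing}}\omega_{ij}x_j.\tag{2.3}$$

We write $A_D=I-D+DA$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A nonsingular $M$-matrix is a $Z$-matrix with nonnegative inverse, and $A$ is a nonsingular $H$-matrix if $\langle A\rangle$ is a nonsingular $M$-matrix.

**Lemma 2.1.** (see [13, Chapter 6] and [14]) *Let $B$ be a $Z$-matrix.*

*(i) $B$ is a nonsingular $M$-matrix if and only if it is a $P$-matrix, and if and only if $By>0$ for some $y>0$. Otherwise $B+\lambda I$ is singular for some $\lambda\ge0$.*

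*(ii) If $B$ is a nonsingular $M$-matrix and $\langle A\rangle\ge B$, then $A$ is nonsingular and $|A^{-1}|\le B^{-1}$.*

**Lemma 2.2.** [15, Proposition 9.3] *Satisfiability of formulas in conjunctive normal form is NP-complete even if each literal occurs at most twice.*

## 3. Main results

Fix a pattern and data. We say that the *cycle condition* holds if $\rho(\gamma)<1$ for every cycle $\gamma$ that has an exit. For $\theta\in\{0,1\}$, consider the system
$$\begin{aligned}y_i&\ge p_i&&\text{for all }i,\\ y_i&\ge y_j&&\text{for all inner arcs }(i,j),\\ \delta_iy_i-c_iy_j&\ge1&&\text{for all crossing arcs }(i,j).\end{aligned}\tag{3.1}$$
Given a solution, call an arc *tight* if its inequality is an equality. Call a vertex $i$ *terminal* if $y_i=p_i$ or $i$ is the tail of a tight crossing arc.

**Lemma 3.1.** *System (3.1) is solvable if and only if the cycle condition holds. It then has a componentwise least solution $y^\theta$. For this solution, every vertex reaches a terminal vertex by a possibly empty path of tight inner arcs.*

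*Proof.* A solution is positive and satisfies $y_i\ge y_j$ on inner arcs and $y_i>\rho_iy_j$ on crossing arcs. Multiplying around a cycle gives the cycle condition.

Conversely, give inner arcs the weight $1$ and crossing arcs $(i,j)$ the weight $s\rho_i$. Choose $s>1$ so that the product of the weights along every cycle is at most $1$. Let $v_i$ be the largest product along a walk starting at $i$, where the empty walk has product $1$. Then $1\le v_i<\infty$. On inner arcs $v_i\ge v_j$, and on crossing arcs $\delta_iv_i-c_iv_j\ge(s-1)c_iv_j>0$. Hence a large multiple of $v$ solves (3.1).

Each inequality bounds $y_i$ from below by a constant or by an increasing affine function of $y_j$. So the componentwise infimum of all solutions is a solution.

Finally, let $U$ consist of a given vertex and all vertices reachable from it by tight inner arcs. If $U$ contained no terminal vertex, we could subtract a small positive constant from $y^\theta$ on $U$ without violating (3.1). This contradicts minimality. □

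Thus $y^\theta$ is found by minimizing $e^Ty$ subject to (3.1), and the same linear program decides the cycle condition.

**Theorem 3.1.** *Suppose that the cycle condition holds. Then every matrix in $\mathcal Z(\delta,c)$ is a nonsingular $M$-matrix, and*
$$\sup_{B\in\mathcal Z(\delta,c)}\|B^{-1}\|_\infty=\max_iy^0_i,\qquad \sup_{B\in\mathcal Z(\delta,c)}\kappa(B)=\max_iy^1_i.\tag{3.2}$$
*Moreover, every $A$ with $B^+\in\mathcal Z(\delta,c)$ is a $P$-matrix, and*
$$\kappa(A)\le\sum_{i=1}^ny^1_i-\min_iy^1_i\le(n-1)\max_iy_i^1.\tag{3.3}$$
*If the cycle condition fails, then $\sup_{B\in\mathcal Z(\delta,c)}\kappa(B)=\infty$.*

*Proof.* (1) *Upper bounds.* Let $B\in\mathcal Z(\delta,c)$. By (2.3) and (3.1), $By^\theta\ge e$. Since $y^1\ge e$, we also have $B_Dy^1\ge e$. Hence $B$ and $B_D$ are nonsingular $M$-matrices, with $B^{-1}e\le y^0$ and $B_D^{-1}e\le y^1$. This proves "$\le$" in (3.2).

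Let $A=B+re^T$ with $r\ge0$. As in [2], we treat the rank-one term by the Sherman–Morrison formula. Put $u=B_D^{-1}Dr\ge0$. Then $\det A_D=(1+e^Tu)\det B_D>0$. Taking $d\in\{0,1\}^n$ shows that $A$ is a $P$-matrix.

Let $\|f\|_\infty\le1$, $w=B_D^{-1}f$ and $v=u/(1+e^Tu)$. Then $|w|\le y^1$, $0\le v_i<1$, and
$$(A_D^{-1}f)_i=(1-v_i)w_i-v_i\sum_{j\ne i}w_j .$$
The modulus of this number is at most $\max\{y^1_i,\sum_{j\ne i}y^1_j\}$, which gives (3.3).

(2) *Sharpness.* Write $y=y^\theta$. For a nonterminal vertex $i$, let $\pi(i)$ be the next vertex on a shortest path of tight inner arcs from $i$ to the set of terminal vertices. Divide the terminal vertices into three types:

- type I: some crossing arc from $i$ is tight, and we denote one such arc by $(i,\pi(i))$;
- type II: $\delta_iy_i=1$, which forces $c_i=0$;
- type III: all others, for which $y_i=\theta=1$.

Put $d_i=0$ for type III and $d_i=1$ otherwise. In particular, $D=I$ when $\theta=0$.

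Define $B(\varepsilon)\in\mathcal Z(\delta,c)$ as follows. The arcs $(i,\pi(i))$ with $i$ nonterminal have weight $1/\varepsilon$, and all other inner arcs have weight $\varepsilon$. In a row of type I, the crossing weight on $(i,\pi(i))$ tends to $c_i$ as $\varepsilon\to0$. In the other rows the crossing weights are fixed.

Multiply the nonterminal rows of $B(\varepsilon)_Dx=e$ by $\varepsilon$ and let $\varepsilon\to0$. For nonterminal vertices and for types I, II and III, the equations tend respectively to
$$x_i-x_{\pi(i)}=0,\qquad\delta_ix_i-c_ix_{\pi(i)}=1,\qquad\delta_ix_i=1,\qquad x_i=1 .$$
The vector $y$ solves this limit system.

To see that the limit system is nonsingular, let $z$ solve its homogeneous version and put $m=\max_i|z_i|/y_i$. Following $\pi$, we find a terminal vertex $i$ at which this maximum is attained. If $i$ has type II or III, then $m=0$. If it has type I, then $m\delta_iy_i\le mc_iy_{\pi(i)}$, and tightness again gives $m=0$. Therefore $B(\varepsilon)_D^{-1}e\to y$, and (3.2) follows.

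(3) *Failure of the cycle condition.* Let $s^*\in(0,1]$ be the least $s$ for which the condition fails for the data $(\delta,sc)$. As $s\uparrow s^*$, the norms of the corresponding least solutions $y^1$ tend to infinity, since a limit point would solve (3.1) for $(\delta,s^*c)$. By (3.2), $\kappa$ is unbounded on $\bigcup_{0<s<s^*}\mathcal Z(\delta,sc)$.

Dividing the crossing entries of $B\in\mathcal Z(\delta,sc)$ by $s$ gives $B'\in\mathcal Z(\delta,c)$ with $B'\le B$. Either $\kappa(B')=\infty$, or every $B'_D$ is a nonsingular $M$-matrix and Lemma 2.1(ii) gives $\kappa(B')\ge\kappa(B)$. □

By (3.2), no bound for $Z$-matrices that uses only the pattern, $\delta$ and $c$ can improve on $\max_iy^\theta_i$. This applies in particular to the bound of [6]. Likewise, (3.3) never exceeds $n-1$ times such a bound for $\kappa(B^+)$.

We now characterize the valid tests.

**Theorem 3.2.** *For a pattern $(G,S)$ and a set $E\subseteq S\times\bar S$, the following are equivalent.*

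*(i) For every cycle $\gamma$ of $G$, the subgraph of $E$ induced by $X(\gamma)$ has a perfect matching.*

*(ii) Every matrix with digraph $G$ that passes the $E$-test is a nonsingular $H$-matrix.*

*(iii) $A$ is a $P$-matrix whenever $B^+$ has positive diagonal, has digraph $G$ and passes the $E$-test.*

*(iv) Every $Z$-matrix with positive diagonal and digraph $G$ that passes the $E$-test is nonsingular.*

*In particular, all $S$-$SDDS$-$B$ matrices with a given pattern are $P$-matrices if and only if the pattern is matchable.*

*Proof.* Under (i), $\rho(\gamma)$ is a product of factors $\rho_i\rho_j$ with $(i,j)\in E$. So the $E$-test implies the cycle condition, and Theorem 3.1, applied to $\langle A\rangle$ or to $B^+$, gives (ii) and (iii). Each of these implies (iv).

Suppose that (i) fails for $\gamma$, and write $X=X(\gamma)$ and $|X|=2m$. By Hall's theorem, some $U\subseteq X\cap S$ has a set $U'$ of $E$-neighbours in $X\cap\bar S$ with $|U'|<|U|$. The set
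$$J=U\cup\big((X\cap\bar S)\setminus U'\big)$$
has at least $m+1$ elements and contains no pair of $E$.

Put $t=2^m$ and $\delta=e$. Let $c_i=t$ for $i\in J$, and $c_i=1/(2t)$ for all other tails of crossing arcs. Then $c_ic_j\le1/2$ on $E$, whereas
$$\rho(\gamma)\ge t^{m+1}(2t)^{-(m-1)}>1 .$$

Let $\ell$ be the length of $\gamma$, let $\sigma=\rho(\gamma)^{-1/\ell}<1$, and let $i^+$ denote the successor of $i$ on $\gamma$. By the choice of $\sigma$, there is a vector $x$, positive on $\gamma$ and zero elsewhere, with
$$x_i=\sigma c_ix_{i^+}\quad(i\in X),\qquad x_i=\sigma x_{i^+}\quad(i\in\gamma\setminus X).$$

Choose $B\in\mathcal Z(\delta,c)$ with weight $1/\varepsilon$ on the inner arcs of $\gamma$ and weight $\varepsilon$ on all other inner arcs. For $i\in X$, let $\omega_{ii^+}\to c_i$ as $\varepsilon\to0$. By (2.3),

- $(Bx)_i\to-\infty$ for $i\in\gamma\setminus X$;
- $(Bx)_i\to(\sigma-1)c_ix_{i^+}<0$ for $i\in X$;
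- $(Bx)_i\le0$ for $i\notin\gamma$.

Thus $Bx\le0$ for small $\varepsilon$, with $x\ge0$ and $x\ne0$. So $B$ is not a nonsingular $M$-matrix, and $B+\lambda I$ is singular for some $\lambda\ge0$. Adding $\lambda I$ preserves the digraph and the $E$-test. Hence (iv) fails. □

**Corollary 3.1.** *(i) A pattern with no inner arc on one of its sides is matchable. In particular, every pattern with $n\le3$ is matchable, and (1.1) has the smallest possible order.*

*(ii) $(G,S)$ is matchable for every $S$ if and only if any two vertices on a common cycle are joined by an arc in at least one direction. For symmetric $G$, this means that every 2-connected component is complete.*

*Proof.* (i) If $\bar S$ has no inner arc, match each exit in $S$ with its successor, which is an exit in $\bar S$. The other case is symmetric.

(ii) Under the stated condition, $X(\gamma)$ induces a balanced complete bipartite subgraph of $E_G$. Conversely, let $i,j$ be nonadjacent vertices of a cycle $\gamma$. Let $S$ consist of the vertices of $\gamma$ after $j$, up to and including $i$. Then $X(\gamma)=\{i,j\}$ has no perfect matching. □

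One inner edge on each side already makes the problem intractable. Our proof passes through a question about two paths with forbidden adjacencies, in the spirit of Bienstock's theorem on induced cycles [16].

**Theorem 3.3.** *Deciding whether a pattern is matchable is coNP-complete. This remains true for symmetric patterns with exactly one pair of opposite inner arcs on each side.*

*Proof.* A cycle whose exits have no perfect matching is a certificate that can be checked in polynomial time. For hardness, take a formula as in Lemma 2.2, with nonempty clauses. We build an undirected graph, each edge of which stands for two opposite arcs.

(1) *Layers.* Form disjoint sets $U_1,\dots,U_k\subset S$. There is one set $\{u_x,u_{\neg x}\}$ for each variable $x$, and one set $\{v_o:o\text{ is an occurrence of a literal in }C\}$ for each clause $C$.

Form disjoint sets $W_1,\dots,W_h\subset\bar S$, one set $\{w_o^+,w_o^-\}$ for each occurrence $o$. Order them so that the two occurrences of any repeated literal are consecutive.

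If $o$ is an occurrence of the literal $\xi$, add the *conflict edges* $v_ow_o^-$ and $u_{\neg\xi}w_o^+$.

A *selection* is a choice of one vertex from each layer, with no conflict edge between chosen vertices. A selection exists if and only if the formula is satisfiable. Indeed, given a selection, declare $\xi$ true when $u_\xi$ is chosen. If $v_o$ is chosen, then so is $w_o^+$, and hence the literal of $o$ is true. Conversely, given a satisfying assignment, choose $u_\xi$ for the true literals, one true occurrence in each clause, and $w_o^+$ exactly for the true occurrences.

(2) *The graph.* Add layers $U_0=\{a\}\subset S$ and $W_0=\{b\}\subset\bar S$, and put $U_{k+1}=W_{h+1}=\emptyset$. Add vertices $m_0,\dots,m_k\in\bar S$ and $l_0,\dots,l_h\in S$. Join

- $m_t$ to all of $U_t\cup U_{t+1}$;
- $l_t$ to all of $W_t\cup W_{t+1}$;
- every $l_s$ to every $m_t$.

Finally, add the two inner edges $al_h$ and $bm_k$. The graph has the following property.

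$(*)$ The neighbours in $\bigcup W_t$ of any vertex of $S$ lie within two consecutive layers. The same holds for the neighbours in $\bigcup U_t$ of any vertex of $\bar S$.

(3) *Cycles.* If a cycle avoids one of the two inner edges, its exits have a perfect matching, as in Corollary 3.1(i). Any other cycle consists of the two inner edges and two disjoint paths of crossing arcs. One path, $P$, runs from $\{a,l_h\}$ to $\{b,m_k\}$, and the other, $Q$, runs from $\{b,m_k\}$ to $\{a,l_h\}$.

The exits are the vertices of the paths $P^-$ and $Q^-$ obtained by deleting the last vertices of $P$ and $Q$. Both have an odd number of vertices; $P^-$ begins and ends in $S$, and $Q^-$ begins and ends in $\bar S$.

If an edge joins $P\cap S$ to $Q\cap\bar S$, deleting its ends from $P^-$ and $Q^-$ leaves paths with even numbers of vertices. So a perfect matching exists. If there is no such edge, then $(P\cap S)\cup(Q\cap\bar S)$ is an independent set containing more than half of the exits, and no perfect matching exists.

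Thus the pattern is not matchable exactly when there are such paths $P,Q$ with no edge between $P\cap S$ and $Q\cap\bar S$.

(4) *Equivalence.* A selection, with chosen vertices $\hat u_t\in U_t$ and $\hat w_t\in W_t$, gives such paths:
$$P=a,m_0,\hat u_1,m_1,\dots,\hat u_k,m_k,\qquad Q=b,l_0,\hat w_1,l_1,\dots,\hat w_h,l_h .$$

Conversely, let $P,Q$ be such paths. Since each $l_s$ is adjacent to each $m_t$, either $P$ contains no $l_s$ or $Q$ contains no $m_t$.

Suppose that $Q$ contains no $m_t$. Then it starts at $b$. It cannot end at $a$, whose only crossing neighbour is $m_0$, so it ends at $l_h$. Its vertices in $\bar S$ therefore lie in $\bigcup W_t$, the first in $W_0$ and the last in $W_h$. By $(*)$, $Q$ meets every layer $W_t$. Hence each $l_s$ has a neighbour in $Q\cap\bar S$, and $P$ contains no $l_s$.

By the symmetric argument, if $P$ contains no $l_s$, then it meets every $U_t$ and $Q$ contains no $m_t$. So in either case $P$ meets every $U_t$ and $Q$ meets every $W_t$, which gives a selection.

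The pattern is therefore matchable if and only if the formula is unsatisfiable. □

Next we compare (3.3) with (2.1) and (2.2). Let $\Gamma$ be the set of pairs $(i,j)$ joined by a path from $i$ to $j$ whose first arc is crossing and whose remaining arcs, if any, are inner. A pattern is closed exactly when $\Gamma$ is the set of crossing arcs.

**Lemma 3.2.** *If $\rho_i\rho_j<1$ for all $(i,j)\in\Gamma$, then the cycle condition holds and $\max_iy_i^\theta\le\mu_\theta(\Gamma)$.*

*Proof.* Consecutive exits of a cycle form a pair in $\Gamma$, which gives the cycle condition.

Write $y=y^\theta$. By Lemma 3.1, $Y=\max_iy_i$ is attained at a terminal vertex $i$. If $Y=p_i$, we are done. Otherwise $Y=1/\delta_i+\rho_iy_k$ for a crossing arc $(i,k)$. Follow tight inner arcs from $k$ to a terminal vertex $j$. Then $(i,j)\in\Gamma$ and $y_k=y_j\le p_j+\rho_jY$. Hence $Y\le p_i+\rho_ip_j+\rho_i\rho_jY$, that is, $Y\le g_{ij}$. □

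So the formulas of [9] become correct on every pattern once the crossing arcs are replaced by $\Gamma$, both in the test and in the bound. Without this change we have a dichotomy.

**Theorem 3.4.** *If $(G,S)$ is closed, then (2.1) and (2.2) hold for all matrices of the respective classes with this pattern, and (3.3) is at least as sharp as (2.2).*

*If $(G,S)$ is not closed, then for every $K>0$ there is an $S$-$SDD$ nonsingular $M$-matrix $B$ with this pattern such that*
$$\kappa(B)\ge\|B^{-1}\|_\infty>K\mu_0=K\mu_1 .$$

*Proof.* The first assertion follows from Lemma 3.2, Theorem 3.1 and Lemma 2.1(ii).

For the second, take a crossing arc $(i,k)$ and an inner arc $(k,j)$ such that $(i,j)$ is not an arc. Let $t\ge1$. Put $\delta_j=1/t$ and $\delta_v=1$ for $v\ne j$. Choose $c$ so that $\rho_i=t$ and $\rho_v=1/(2t)$ for all other tails of crossing arcs. Then $\rho_u\rho_v\le1/2$ for $u\ne v$, so all matrices in $\mathcal Z(\delta,c)$ are $S$-$SDD$ and the cycle condition holds.

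For both values of $\theta$ we have $p_j=t$ and $p_v=1$ for $v\ne j$. A crossing arc $(i,v)$ has $v\ne j$, so $g_{iv}\le2(1+t)$. Any other crossing arc $(u,v)$ has $g_{uv}\le2(t+\frac12)$. Thus $\mu_0=\mu_1\le4t$.

On the other hand, $y_i^0\ge ty^0_k\ge ty^0_j\ge t^2$. By (3.2), some $B\in\mathcal Z(\delta,c)$ has $\|B^{-1}\|_\infty>t^2/2$. It remains to take $t\ge 8K$. □

By Theorems 3.2 and 3.3, symmetry of the pattern does not guarantee the $P$-property. Symmetry of the entries does, although $B^+$ need not then be symmetric.

**Theorem 3.5.** *Every real symmetric $S$-$SDDS$-$B$ matrix $A$ is positive definite, and*
$$\|A^{-1}\|_2\le\mu_0,\qquad\|A^{-1}\|_\infty\le\frac{\sqrt n+1}{2}\,\mu_0 .$$
*For no $n\ge3$ can the factor $(\sqrt n+1)/2$ be replaced by $\sqrt n/2$.*

*Proof.* Write $B^+=(b_{ij})$. The matrix $R=(\min\{r_i,r_j\})$ is positive semidefinite, since it is the Gram matrix of the indicator functions of the intervals $[0,r_i]$. The matrix $A-R$ has diagonal entries $b_{ii}$ and off-diagonal entries $-s_{ij}$, where $s_{ij}=\min\{|b_{ij}|,|b_{ji}|\}$.

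Let $B_0$ have diagonal entries $\delta_i$, entries $-s_{ij}$ for $i,j$ on opposite sides, and zeros elsewhere. Then $A-R-B_0$ is symmetric and diagonally dominant with nonnegative diagonal, hence positive semidefinite. It suffices to show that the least eigenvalue $\lambda$ of $B_0$ is at least $1/\mu_0$.

By the Perron–Frobenius theorem, $\lambda$ has an eigenvector $x\ge0$, which we scale so that $x_i=\max_kx_k=1$. If row $i$ of $B_0$ has no nonzero off-diagonal entry, then $\lambda=\delta_i\ge1/\mu_0$. Otherwise choose, among the neighbours of $i$ in $B_0$, a vertex $j$ with the largest $x_j$. Rows $i$ and $j$ give
$$\delta_i\le\lambda+c_ix_j,\qquad\delta_jx_j\le\lambda x_j+c_j .$$
Since $(i,j)$ is a crossing arc of $B^+$, we obtain
$$0<\delta_i\delta_j-c_ic_j\le\lambda(\delta_j+c_ix_j).$$
Hence $\lambda\ge(\delta_i\delta_j-c_ic_j)/(\delta_j+c_i)=1/g_{ij}\ge1/\mu_0$, where $\theta=0$.

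The eigenvalues of $A^{-1}$ therefore lie in $(0,\mu_0]$. So $\|A^{-1}-\frac{\mu_0}2I\|_2\le\frac{\mu_0}2$, and the second bound follows from $\|\cdot\|_\infty\le\sqrt n\,\|\cdot\|_2$.

For the last claim, put $t=\sqrt n$ and $S=\{1\}$. Take the symmetric $Z$-matrix $A$ with weight $\alpha$ on the single crossing edge $\{1,2\}$, weight $M$ on every pair in $\bar S$, and
$$\delta_1=1+\frac{1+\alpha}t,\qquad\delta_2=t\alpha,\qquad\delta_j=1\quad(j\ge3).$$
Then $\delta_1\delta_2-\alpha^2=(t+1)\alpha>0$, and $\mu_0=1$ for large $\alpha$.

Let $x=A^{-1}e$ and $M\to\infty$. The vector $x$ stays bounded by what we have proved, so each limit point is constant on $\bar S$. Row $1$ and the sum of the other rows of $Ax=e$ do not involve $M$. They give
$$x_1\to\frac{(t+n-1)\alpha+n-2}{(t+1)\alpha+(n-2)\delta_1}.$$
As $\alpha\to\infty$, this tends to $(n+\sqrt n-1)/(2\sqrt n+1-2/\sqrt n)$, which exceeds $\sqrt n/2$. □

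## 4. Examples

**Example 1.** For the matrix (1.1) we have $\delta=e$, $c=(2,0,0,2)^T$ and $E_G=\{(1,3),(2,4)\}$. Both tested inequalities read $1>0$. The cycle $1\to3\to4\to2\to1$ has the exits $1$ and $4$, which do not form a tested pair. Since $e^TA=0$, no vector satisfies $Ax\ge e$. Thus LCP$(A,-e)$ has no solution.

**Example 2.** The bound (2.2) can fail even for symmetric tridiagonal matrices. Let $t\ge2$, $S=\{1,4\}$ and
$$A=\begin{pmatrix}1&-t&0&0\\-t&4t^2&-2t^2&0\\0&-2t^2&4t^2&-2t^3\\0&0&-2t^3&4t^4\end{pmatrix}.$$
Here $\delta=(1,2t^2,2t^2,4t^4)^T$ and $\rho=(t,\frac1{2t},t,\frac1{2t})^T$, so $A$ is $S$-$SDDS$-$B$. Its pattern is matchable but not closed, and the right-hand side of (2.2) is $6(t+1)$.

The least solution of (3.1) for $\theta=1$ is
$$y^1=\Big(t^2+1+\frac1{2t},\ t+\frac1{2t^2},\ t+\frac1{2t^2},\ 1\Big)^T.$$
Solving $A_Dx=e$ with $d=(1,1,1,0)^T$ for a lower bound, and using (3.2) for an upper bound, we get
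$$\frac{t^2}2+\frac32+\frac3{4t}\le\kappa(A)\le t^2+1+\frac1{2t}.$$
For $t=20$ this gives $201<\kappa(A)<402$, while (2.2) gives $126$.

**Example 3.** Example 1 of [9] has $S=\{1,2,3\}$ and
$$B^+=\begin{pmatrix}0.5&0&-0.1&0\\0&0.4&0&-0.1\\-0.1&0&0.5&0\\-0.1&0&-0.1&0.3\end{pmatrix},\qquad r=0.1\,e .$$
This pattern is closed, so (2.2) is valid here. The least solution is $y^1=(2.5,\ 3.75,\ 2.5,\ 5)^T$, and (3.3) gives $\kappa(A)\le11.25$. The bound of [2] is $30$, and the bound reported in [9] is $18$.

## 5. Conclusions

Sparsity patterns fall into three classes. On closed patterns, the published $P$-property and bounds for $S$-$SDDS$-$B$ matrices are correct. On matchable patterns that are not closed, the $P$-property holds but the bounds fail by arbitrarily large factors. Every remaining pattern carries a singular $S$-$SDDS$-$B$ matrix.

Recognizing matchable patterns is coNP-complete. For an individual matrix, however, one linear program checks the cycle condition and, when it holds, gives the error bound (3.3). For $Z$-matrices the resulting bounds (3.2) are optimal for the given pattern and data. For a general rank-one part, we have shown only that (3.3) is within a factor $n-1$ of the best such bound.
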